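\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{Exact Interpretation of Piecewise Linear Models Hidden behind APIs:
A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise linear classifier can be interpreted exactly even when only its
predictions are visible. The \texttt{OpenAPI} method of Cong, Chu, Wang, Hu
and Pei turns $d+2$ predictions into linear equations in $d+1$ unknowns. Their
main theorem says that, with probability $1$, a solution of this system is
unique and gives the true local parameters at every queried instance. Their
proof combines a rank lemma for random matrices, leave-one-out subsystems and
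a case analysis. We prove the full theorem without any of these. In a solvable
system, some equation must follow from the earlier ones, and a fresh random
equation can do so only if the earlier ones have already determined the true
parameters. The proof is self-contained and takes a few lines.
\end{abstract}

\section{Introduction}

Users of a prediction service often want to know why an instance received its
label, but the service shows them only class probabilities. For a
\textbf{piecewise linear model (PLM)}, such as a ReLU network or a logistic
model tree, a natural answer is the linear classifier that the model applies
at that instance.

Cong~\emph{et~al.}~\cite{cong} recover this classifier with a method called
\texttt{OpenAPI}. In dimension $d$, it queries the instance and $d+1$ random
neighbors, writes one linear equation per query, and accepts if the equations
have a common solution. The danger is that queries answered by different
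linear classifiers could fit a common but wrong solution. The main theorem
of~\cite{cong}, Theorem~2 there, says that this has probability $0$.

\emph{Why does one surplus equation certify the answer?} We give a counting
explanation. Each equation either lowers the dimension of the solution set or
is redundant, and the dimension cannot fall $d+2$ times. A redundant random
equation, in turn, almost surely means that only the true parameters were
left. We never need to know which equation is redundant, so we never need to
show that a matrix has full rank. The theorem is due to Cong~\emph{et~al.};
our contribution is the simpler proof.

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:prob} fixes
the setting. Section~\ref{sec:proof} contains the proof, which
Section~\ref{sec:eval} compares with the original. Section~\ref{sec:con}
concludes.

\section{Related Works}\label{sec:rw}

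Four lines of work bear on the theorem or on our argument.

First, the \textbf{equation solving methods} obtain model parameters from
predicted probabilities. Tram\`er~\emph{et~al.}~\cite{tramer} extracted a
binary logistic regression model from $d+1$ linear equations in its log-odds.
Cong~\emph{et~al.}~\cite{cong} handled PLMs by using an additional equation as
a test. Theirs is the closest work, and contains the only earlier proof of the
theorem known to us. We keep their observation that a wrong parameter vector
fits an instance only if that instance lies on a hyperplane.

Second, the \textbf{subspace recovery methods} of Hardt and
Moitra~\cite{hardt} and of Arias-Castro and Wang~\cite{arias} sample points
until they find a linear dependence, and read off a subspace from it. The test
resembles that of \texttt{OpenAPI}. There, however, accidental dependences are
excluded by a general position assumption, whereas here their absence has to
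be proved.

Third, the \textbf{generic identification results} bound the number of
experiments needed to determine a parameter. Sontag~\cite{sontag96} showed
that, in an analytic family with $p$ parameters, $p+1$ generic inputs separate
a given parameter vector from all those that can be separated from it at all.
He recently studied the case where $p$ of the inputs are
prescribed~\cite{sontag26}. The count is the same as ours. These results
concern a single analytic response, and the general one rests on the dimension
theory of analytic sets.

Last, two \textbf{standard proof devices} are borrowed here. Bounding the
number of informative examples by a dimension is familiar from online
learning, for instance in the treatment of noise-free linear functions by
Li~\emph{et~al.}~\cite{li}. Conditioning on some random vectors so that
another one avoids a fixed hyperplane is the classical route to linear
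independence; see Eaton and Perlman~\cite{eaton} and Malley~\cite{malley}. We
combine the two devices in a setting where different queries may be answered
by different linear functions. No result of the works above is used in our
proof.

\section{Problem Definition}\label{sec:prob}

We use the setting of~\cite{cong}. A PLM with $C$ classes partitions $\R^d$
into finitely many measurable \textbf{locally linear regions}
$\mathcal{X}_1,\dots,\mathcal{X}_K$. For $\x\in\mathcal{X}_k$, its API returns
$\y=\operatorname{softmax}(W_k^\top\x+\mathbf{b}_k)$. The regions may have any
shape, and the model may be discontinuous.

Fix two classes $c$ and $c'$. On each region,
\[
  \ln(\y_c/\y_{c'})=D_{c,c'}^\top\x+B_{c,c'},
\]
where $D_{c,c'}$ is column $c$ minus column $c'$ of $W_k$, and $B_{c,c'}$ is
the corresponding difference of entries of $\mathbf{b}_k$. The vector
$\beta(\x)=(D_{c,c'},B_{c,c'})\in\R^{d+1}$ is called the \textbf{core
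parameters} of $\x$. It ranges over a set $\Gamma$ of at most $K$ vectors.

Write $\hat\x=(\x,1)$. A query at $\x$ gives the equation
$s^\top\hat\x=\ln(\y_c/\y_{c'})$ in an unknown $s\in\R^{d+1}$. Its solution
set is
\[
  H(\x)=\{s\in\R^{d+1} : (s-\beta(\x))^\top\hat\x=0\}.
\]
The system $\Omega_{d+2}^{c,c'}$ consists of the equations of $d+2$ instances
$\x^0,\dots,\x^{d+1}$. We put $\beta^i=\beta(\x^i)$.

In~\cite{cong}, the instance $\x^0$ to be interpreted comes from a continuous
distribution on $\R^d$, so that hyperplanes have probability $0$. This
hypothesis is stated in Case~3 of the proof of Theorem~2 there. The other
instances are drawn independently and uniformly from a hypercube centered at
$\x^0$. We need only the following property of this scheme.

\begin{definition}
Random instances $\x^0,\dots,\x^{d+1}$ \textbf{avoid hyperplanes} if, for each
$i$, the conditional distribution of $\x^i$ given $\x^0,\dots,\x^{i-1}$
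assigns probability $0$ to every affine hyperplane of $\R^d$.
\end{definition}

Our task is to show that, for such instances, the system almost surely has no
solution that differs from any of the $\beta^i$.

\section{Proof of Exactness}\label{sec:proof}

We first determine when a single equation can be redundant. We then prove the
theorem and apply it to \texttt{OpenAPI}.

\subsection{Redundant Equations}

Think of $S$ below as the set of candidates that remain before a query. For
almost every query, some candidate is eliminated unless the right one is the
only one left.

\begin{lemma}\label{lem}
Fix a nonempty set $S\subseteq\R^{d+1}$. For all $\x$ outside a union of at
most $K$ hyperplanes,
\begin{equation}\label{eq:key}
  S\subseteq H(\x)\quad\Longrightarrow\quad S=\{\beta(\x)\}.
\end{equation}
\end{lemma}

\begin{proof}
For each $\gamma\in\Gamma$ with $S\neq\{\gamma\}$, choose
$s_\gamma\in S\setminus\{\gamma\}$. If $\x$ violates~\eqref{eq:key}, then
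$\gamma=\beta(\x)$ is one of these vectors and $s_\gamma\in H(\x)$, that is,
$(s_\gamma-\gamma)^\top\hat\x=0$. As $s_\gamma\neq\gamma$, this equation in
$\x$ defines a hyperplane or the empty set.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Theorem~2 of~\cite{cong}]\label{thm}
Let $\x^0,\dots,\x^{d+1}$ avoid hyperplanes, and let $c,c'$ be any two
classes. With probability $1$, either $\Omega_{d+2}^{c,c'}$ has no solution,
or it has exactly one solution and this solution equals $\beta^i$ for all
$i\in\{0,\dots,d+1\}$.
\end{theorem}

\begin{proof}
Impose the equations one at a time:
\[
  S_0=\R^{d+1},\qquad S_{i+1}=S_i\cap H(\x^i).
\]
The set $S_i$ is determined before $\x^i$ is drawn. So, by Lemma~\ref{lem},
with probability $1$ implication~\eqref{eq:key} holds at every $\x^i$, both
for $S=S_i$ (if nonempty) and for each $S=\{\gamma\}$ with $\gamma\in\Gamma$.
Fix such an outcome, and suppose that the solution set $S_{d+2}$ is nonempty.

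The sets $S_0\supseteq\dots\supseteq S_{d+2}$ are then nonempty affine
subspaces. Their dimension starts at $d+1$ and cannot fall $d+2$ times, so
$S_{j+1}=S_j$ for some $j$. This means $S_j\subseteq H(\x^j)$, and
\eqref{eq:key} gives $S_j=\{\beta^j\}$. Hence $\beta^j$ is the only solution.
In particular $\{\beta^j\}\subseteq H(\x^i)$ for every $i$, and \eqref{eq:key}
gives $\beta^j=\beta^i$.
\end{proof}

The events in the first paragraph are measurable, since they are described by
equalities and rank conditions involving the $\x^i$ and $\beta^i$. The choice
of $s_\gamma$ serves only to show that a conditional probability is $0$, so it
need not be made measurably.

Because the exceptional event is null, the conclusion also has probability $1$
conditionally on the system being solvable, whenever that has positive
probability. The proof applies unchanged to countably many regions.

\subsection{Consequences for \texttt{OpenAPI}}

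The interpretation sought in~\cite{cong} is the vector of \textbf{decision
features} $D_c=\frac{1}{C-1}\sum_{c'\neq c}D_{c,c'}$ at $\x^0$. In each round,
\texttt{OpenAPI} samples $d+1$ instances from $\x^0+[-r,r]^d$, starting with
$r=1$. If the systems for all $c'\neq c$ are solvable, it computes this
average from their solutions and stops. Otherwise it halves $r$ and tries
again, up to a limit on the number of rounds.

\begin{corollary}
Suppose the distribution of $\x^0$ assigns probability $0$ to every
hyperplane. With probability $1$, any decision features returned by
\texttt{OpenAPI} are exact. If $\x^0$ is interior to its region and enough
rounds are allowed, they are returned.
\end{corollary}

\begin{proof}
Draw the samples of all rounds in advance. Theorem~\ref{thm} applies to each
round and each $c'$, and a countable union of null events is null. Once the
hypercube lies in the region of $\x^0$, each system is solved by the
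corresponding $\beta^0$.
\end{proof}

The proof also identifies fixed instances for which the guarantee holds. Call
$\x^0$ \textbf{untied} if $\Gamma\cap H(\x^0)=\{\beta^0\}$.

\begin{corollary}\label{cor:fixed}
For every fixed untied $\x^0$, the conclusion of Theorem~\ref{thm} holds with
probability $1$ over the $d+1$ hypercube samples.
\end{corollary}

\begin{proof}
The randomness of $\x^0$ was used only to obtain~\eqref{eq:key} at $\x^0$. For
$S=\R^{d+1}$ the implication is vacuous. For the sets $\{\gamma\}$ it says
that $\x^0$ is untied.
\end{proof}

\section{Evaluation}\label{sec:eval}

We assess the proof through two questions, one about its steps and one about
its hypotheses.

\subsection{Which Steps Disappear?}

The proof in~\cite{cong} has three stages. It shows that the
$(d+1)\times(d+1)$ matrix of $d+1$ instances almost surely has full rank. It
applies this to the subsystems obtained by deleting one equation, and gets a
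unique solution $\beta^*$. It then compares $\beta^*$ with each $\beta^i$ in
three cases, arguing that $\x^i$ misses the hyperplane
$(\beta^*-\beta^i)^\top\hat\x=0$.

The last stage leaves a step implicit, because that hyperplane depends on
$\x^i$. To complete it, one replaces $\beta^*$ by the solution of the
subsystem without $\x^i$, conditions on all the other instances, and takes a
union over the possible values of $\beta^i$. For $i=0$, this means
conditioning the center of the hypercube on the points sampled around it.

Our proof replaces the rank lemma by the pigeonhole principle. It uses no
leave-one-out subsystems, and it conditions only in the order in which the
instances are drawn. Uniqueness and exactness both come from the single
implication~\eqref{eq:key}.

The rank lemma even follows as a by-product. Take a model with one region, so
that the system is always solvable. Each equation lowers the dimension by at
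most one, so $S_j$ can be a point only for $j=d+1$. The first $d+1$ equations
therefore have an invertible matrix, and this matrix does not depend on the
model.

\subsection{Is the Hypothesis on $\x^0$ Needed?}

It is, even for instances interior to their regions. Let $d=1$ and $C=2$, and
consider the ReLU network with
\[
  \ln(\y_1/\y_2)=2\max(x-\tfrac14,0)-\max(x-\tfrac12,0).
\]
This function equals $0$ for $x\le\frac14$ and $x$ for $x\ge\frac12$. Fix
$x^0=0$, so that $\beta^0=(0,0)$, and sample $x^1,x^2$ uniformly from
$[-1,1]$. With probability $1/16$ both exceed $\frac12$, and then the system
has the unique solution $(1,0)\neq\beta^0$. Thus the theorem does not extend
to every fixed $\x^0$, and the word ``untied'' cannot be removed from
Corollary~\ref{cor:fixed}.

\section{Conclusions}\label{sec:con}

The exactness theorem for \texttt{OpenAPI} follows from two elementary facts.
A solvable system with more equations than unknowns contains a redundant
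equation, and a random query almost surely gives a redundant equation only
when its core parameters are the sole remaining candidate. Together they prove
the full theorem for every sampling scheme that avoids hyperplanes, including
adaptive ones.

\end{document}
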